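\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,a4wide,amsthm,enumitem}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Tr}{Tr}
\def\rset{\mathbb{R}}
\def\PE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\E{\mathcal{E}}
\def\B{\mathcal{B}}
\def\Id{\mathrm{Id}}

\begin{document}

\title[Sign consistency of the whitened Lasso]{Sign consistency of the Lasso with an estimated covariance matrix: a short proof and the exact condition on the penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of sign consistency for the Lasso in a multivariate linear model whose responses are whitened by an estimated covariance matrix of growing size. This is the setting of the main theorem of Perrot-Dock\`es, L\'evy-Leduc, Sansonnet and Chiquet (2017). One matrix multiplication turns the optimality conditions of the plug-in estimator into those of the estimator built on the true covariance matrix, up to a uniformly small remainder. No perturbation analysis of the Gram matrix, of its inverse or of the noise is then required. The theorem of 2017 is false as printed, because it allows penalties that are too small by a logarithmic factor, and we give a counterexample. Under its unchanged assumptions, we show that its conclusion holds if and only if an explicit sum of Gaussian tails tends to zero. Our proof therefore covers every case in which that conclusion is true.
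\end{abstract}

\maketitle

\section{Introduction}

When many correlated responses are regressed on the same variables, their correlation can be used to decide which coefficients vanish. The model studied here is
\begin{equation}\label{eq:model}
Y=XB+E.
\end{equation}
The $n\times p$ matrix $X$ is deterministic, the $p\times q$ matrix $B$ is sparse, and the $n$ rows of $E$ are independent with distribution $\mathcal{N}(0,\Sigma)$, where $\Sigma$ is positive definite. All these objects, and their dimensions, may depend on $n$. An estimator of $B$ is \emph{sign-consistent} if, with probability tending to one as $n\to\infty$, each of its entries has the same sign ($-1$, $0$ or $1$) as the corresponding entry of $B$.

For a single response, sign consistency of the Lasso of \citet{Tib96} is well understood; see \citet{ZY06} and \citet{Wai09}. For several responses, \citet{RLZ10} and \citet{LL12} weighted the least-squares term by an estimate of $\Sigma^{-1}$, and the latter obtained asymptotic results for fixed $q$. \citet{PLSC}, hereafter PLSC, let $q$ grow polynomially with $n$. All our references to PLSC are to the arXiv version of July 2017.

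Their estimators are defined as follows. Choose $\Sigma^{-1/2}$ with $\Sigma^{-1/2}(\Sigma^{-1/2})'=\Sigma^{-1}$ and put
\[
\Y=\vect(Y\Sigma^{-1/2}),\quad \X=(\Sigma^{-1/2})'\otimes X,\quad \B=\vect(B),\quad \E=\vect(E\Sigma^{-1/2}).
\]
Then \eqref{eq:model} reads $\Y=\X\B+\E$, and $\E$ is a standard Gaussian vector. Given a deterministic penalty $\lambda=\lambda_n>0$, the oracle estimator is
\begin{equation}\label{eq:oracle}
\widehat{\B}\in\mathrm{Argmin}_{b}\left\{\|\Y-\X b\|_2^2+\lambda\|b\|_1\right\}.
\end{equation}
The plug-in estimator uses a symmetric positive definite estimator $\widehat{\Sigma}$ in place of $\Sigma$. In matrix form, it is $\widetilde{\B}=\vect(\widetilde{B})$ with
\begin{equation}\label{eq:plugin}
\widetilde{B}\in\mathrm{Argmin}_{M}\left\{\Tr\left[(Y-XM)\widehat{\Sigma}^{-1}(Y-XM)'\right]+\lambda\|\vect(M)\|_1\right\}.
\end{equation}
The matrix $\widehat{\Sigma}$ may depend on $Y$ in any way. Theorem~1 of PLSC asserts that $\widehat{\B}$ is sign-consistent, and their main result, Theorem~5, asserts the same for $\widetilde{\B}$.

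The only proof of the latter result that we know of is the original one. It writes the recovery conditions of \citet{ZY06} for the estimated design and expands them around their oracle versions. This yields seventeen terms, which are handled through perturbation bounds for the noise, for one block of the Gram matrix and for the inverse of another. Transferring the recovery conditions to a perturbed Gram matrix is also the approach taken for noisy designs by \citet{DZ17} and \citet{NZM26}.

We use a single identity instead. The optimality condition of \eqref{eq:plugin} is $2X'(Y-X\widetilde{B})\widehat{\Sigma}^{-1}=\lambda S$, where $S$ is a subgradient of the $\ell_1$-norm. Multiplying on the right by $\widehat{\Sigma}\Sigma^{-1}/\lambda$ gives
\begin{equation}\label{eq:key}
\frac{2}{\lambda}X'(Y-X\widetilde{B})\Sigma^{-1}+S(\Sigma-\widehat{\Sigma})\Sigma^{-1}=S.
\end{equation}
Without its second term, this is the optimality condition of \eqref{eq:oracle}. That term is small simply because the entries of $S$ lie in $[-1,1]$: no information on $X$, $E$ or $\widetilde{B}$ is needed to bound it. The classical argument for known $\Sigma$ thus applies directly to $\widetilde{\B}$, and four of the six further assumptions that PLSC make for unknown $\Sigma$ are not needed to prove consistency.

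The classical argument in question is the dual certificate, or primal-dual witness, construction of \citet{Fuc05}, \citet{ZY06} and \citet{Wai09}; we prove the version we need in full. Multiplying optimality conditions by an estimated inverse is familiar from the de-sparsified Lasso of \citet{vdG14}. We have not seen it used to remove a plug-in covariance matrix from a support recovery problem.

The statements of PLSC also need a correction. \emph{As printed, their Theorems~1 and~5 are false}, so they cannot be proved verbatim; Remark~\ref{rem:counter} gives an elementary counterexample. In their display~(28), the probability of a union is bounded by the largest of the individual probabilities rather than by their sum. As a result, they only require $\lambda/\sqrt{n}\to\infty$, without the logarithmic factor found in \citet{Wai09}. We keep their assumptions and show that $\widetilde{\B}$ is sign-consistent exactly when an explicit sum of Gaussian tails tends to zero. Hence our additional condition excludes no true instance of their main theorem.

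Section~\ref{sec:theo} states the results, first for known $\Sigma$, then for unknown $\Sigma$, and finally in an AR(1) example. Our two theorems carry the same numbers as their counterparts in PLSC. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:lemmas} two short facts about Gaussian variables.

\section{Theoretical results}\label{sec:theo}

\subsection{Case of a known covariance matrix}

Write
\[
G=\frac{\X'\X}{n}=\Sigma^{-1}\otimes\frac{X'X}{n},\qquad J=\{j:\B_j\neq0\},\qquad s=\sign(\B_J),\qquad \tau=\frac{2\sqrt{n}}{\lambda}.
\]
Index sets used as subscripts select subvectors and submatrices. For $j\notin J$, define the deterministic quantities
\[
a_j=G_{J,J}^{-1}G_{J,j},\qquad h_j=a_j's,\qquad \sigma_j^2=G_{j,j}-a_j'G_{J,J}a_j,\qquad t_j=\frac{1-|h_j|}{\tau\sigma_j},
\]
with $t_j=\infty$ if $\sigma_j=0$. The noise enters through
\[
W=\frac{2}{\lambda}\X'\E,\qquad V_j=h_j+W_j-a_j'W_J,\qquad T=\max_{j\notin J}|V_j|.
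\]
Since $W\sim\mathcal{N}(0,\tau^2G)$, we have $\sigma_j^2\geq0$ and $V_j\sim\mathcal{N}(h_j,\tau^2\sigma_j^2)$. Empty sums and maxima are $0$, and empty minima are $\infty$. Finally, $Q(x)$ is the probability that a standard Gaussian variable exceeds $x$.

In this notation, Theorem~1 of PLSC makes the following assumptions. The constants $M_1,M_2,M_3,\eta,c_1,c_2$ are positive and independent of $n$, and $c_1+c_2<1/2$.
\begin{itemize}[leftmargin=4em]
\item[(A1)] $G_{j,j}\leq M_1$ for every $j$.
\item[(A2)] $\lambda_{\min}(G_{J,J})\geq M_2$.
\item[(A3)] $|J|=O(q^{c_1})$.
\item[(A4)] $\min_{j\in J}|\B_j|\geq M_3q^{-c_2}$.
\item[(IC)] $|h_j|\leq1-\eta$ for every $j\notin J$.
\item[(L)] $q^{c_1+c_2}=o(\sqrt{n})$, \ $\lambda/\sqrt{n}\to\infty$ \ and \ $\lambda/n=o(q^{-(c_1+c_2)})$.
\end{itemize}
They imply $\max_{j\notin J}Q(t_j)\to0$. The condition that we add is
\begin{itemize}[leftmargin=4em]
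\item[(U)] $U_n:=\sum_{j\notin J}Q(t_j)\to0$.
\end{itemize}

\begin{theo}\label{th:known}
Under {\rm (A1)--(A4)}, {\rm (IC)} and {\rm (L)},
\[
\PP\big(\sign(\widehat{\B})=\sign(\B)\big)=\PP(T<1)+o(1)\geq1-2U_n-o(1).
\]
In particular, $\widehat{\B}$ is sign-consistent when {\rm (U)} holds.
\end{theo}

\begin{remark}[Counterexample to the printed statements]\label{rem:counter}
Take $p=1$, $X=(1,\dots,1)'$, $q=n$, $\Sigma=\Id$, $B=(1,0,\dots,0)$ and $\lambda=2\sqrt{n\log n}$. Then $G=\Id$, and (A1)--(A4), (IC) and (L) hold with $M_1=M_2=M_3=\eta=1$ and $c_1=c_2=1/8$. The criterion \eqref{eq:oracle} separates over the coordinates, and $\widehat{\B}_j=0$ exactly when the mean of the $j$th column of $Y$ is at most $\lambda/(2n)$ in absolute value. For $j\geq2$, these means are independent $\mathcal{N}(0,1/n)$ variables. Therefore
\[
\PP\big(\sign(\widehat{\B})=\sign(\B)\big)\leq\big(1-2Q(\sqrt{\log n})\big)^{n-1}=\big(1-n^{-1/2+o(1)}\big)^{n-1}\to0.
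\]
With $\widehat{\Sigma}=\Sigma$, Assumptions (A5)--(A10) below hold as well and $\widetilde{\B}=\widehat{\B}$. The example thus contradicts both theorems of PLSC.
\end{remark}

Both of our theorems follow from the next proposition, which is the witness argument with a remainder $r$ allowed in the optimality condition. It holds for each realization of the data, so $r$ may depend on $Y$ and on $b$. Recall that $z\in\partial\|b\|_1$ means that $|z_j|\leq1$ and $z_jb_j=|b_j|$ for every $j$.

\begin{prop}\label{prop:witness}
Assume {\rm (A1)} and {\rm (A2)}. Let $b,z,r\in\rset^{pq}$ and $\delta\geq0$ satisfy
\begin{equation}\label{eq:kkt}
\frac{2}{\lambda}\X'(\Y-\X b)+r=z,\qquad z\in\partial\|b\|_1,\qquad \max_j|r_j|\leq\delta,
\end{equation}
and put $\varepsilon=\delta\big(1+\sqrt{M_1|J|/M_2}\big)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item We have $\sign(b)=\sign(\B)$ as soon as $T<1-\varepsilon$ and
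\begin{equation}\label{eq:signal}
\frac{\lambda}{2nM_2}\left(\|W_J\|_2+(1+\delta)\sqrt{|J|}\right)<\min_{j\in J}|\B_j|.
\end{equation}
\item Conversely, $\sign(b)=\sign(\B)$ implies $T\leq1+\varepsilon$.
\end{enumerate}
\end{prop}

Condition (U) can be checked without computing the $t_j$.

\begin{prop}\label{prop:log}
Under {\rm (A1)}, {\rm (A2)}, {\rm (IC)} and $\lambda/\sqrt{n}\to\infty$, Condition {\rm (U)} holds if
\begin{equation}\label{eq:log}
\lambda^2\geq8M_1\eta^{-2}\,n\log(pq)\quad\text{for all large }n.
\end{equation}
In particular, it is automatic when $pq$ is bounded.
\end{prop}

\subsection{Case of an estimated covariance matrix}

Let $\rho(\cdot)$ be the spectral radius and $\|\cdot\|_\infty$ the largest absolute row sum of a matrix. The whole effect of estimating $\Sigma$ is described by the following consequence of \eqref{eq:key}.

\begin{prop}\label{prop:key}
The vector $b=\widetilde{\B}$ satisfies \eqref{eq:kkt}, for some $z$ and $r$, with
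\[
\delta=\sqrt{q}\,\lambda_{\max}(\Sigma^{-1})\,\rho(\Sigma-\widehat{\Sigma}).
\]
\end{prop}

The assumptions of our main result are exactly those of Theorem~5 of PLSC.

\begin{theo}\label{th:main}
Assume {\rm (A1)--(A4)}, {\rm (IC)}, {\rm (L)} and, for positive constants $M_4,\dots,M_7$,
\begin{itemize}[leftmargin=4em]
\item[\rm(A5)] $\|X'X/n\|_\infty\leq M_4$,
\item[\rm(A6)] $\lambda_{\min}(X'X/n)\geq M_5$,
\item[\rm(A7)] $\lambda_{\max}(\Sigma^{-1})\leq M_6$,
\item[\rm(A8)] $\lambda_{\min}(\Sigma^{-1})\geq M_7$,
\item[\rm(A9)] $\|\Sigma^{-1}-\widehat{\Sigma}^{-1}\|_\infty=O_P((nq)^{-1/2})$,
\item[\rm(A10)] $\rho(\Sigma-\widehat{\Sigma})=O_P((nq)^{-1/2})$.
\end{itemize}
Then
\[
\PP\big(\sign(\widetilde{\B})=\sign(\B)\big)\to1\quad\text{if and only if {\rm (U)} holds.}
\]
For the ``if'' part, {\rm (A5)}, {\rm (A8)} and {\rm (A9)} may be dropped, and {\rm (A6)} may be replaced by its consequence $p\leq n$.
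\end{theo}

\begin{remark}
The correction does not reduce the range of $q$. The proofs use the last condition of (L) only through $\lambda\sqrt{|J|}/n=o(q^{-c_2})$. Let $p$ be fixed, as in PLSC, and let $q$ satisfy the first condition of (L), so that $\omega_n=(\sqrt{n}\,q^{-c_1-c_2})^{1/2}\to\infty$. Then $\lambda=\sqrt{n}\,q^{c_1/2}\omega_n$ satisfies this weaker upper bound, as well as $\lambda/\sqrt{n}\to\infty$ and \eqref{eq:log}. It therefore gives a sign-consistent estimator.
\end{remark}

\subsection{An AR(1) example}

PLSC apply their theorem to errors whose rows are AR(1) processes. In the following instance of that setting, Theorem~\ref{th:main} locates the exact threshold for the penalty.

\begin{prop}\label{prop:AR}
Let $p$, $q$, $X$ and $B$ be as in Remark~\ref{rem:counter}, and let $\Sigma_{k,\ell}=\phi^{|k-\ell|}/(1-\phi^2)$ for a fixed $\phi\in(-1,1)$. Let $\widehat{\Sigma}$ be any estimator satisfying {\rm (A9)} and {\rm (A10)}, and let $\lambda=\sqrt{Kn\log n}$. The assumptions of Theorem~\ref{th:main} hold for every constant $K>0$. The probability that $\sign(\widetilde{\B})=\sign(\B)$ tends to $1$ if $K\geq8(1+\phi^2)$, and to $0$ otherwise.
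\end{prop}

The case $\phi=0$ shows that the constant $8$ in \eqref{eq:log} cannot be lowered.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:witness}]
Put $\mu=\lambda/(2n)$ and $F(x)=W+r-G(x-\B)/\mu$, so that $z=F(b)$ by \eqref{eq:kkt}. By (A2), exactly one vector $b^*$ satisfies $b^*_{J^c}=0$ and $F(b^*)_J=s$. It is given by
\begin{equation}\label{eq:witness}
b^*_J=\B_J+\mu\,G_{J,J}^{-1}(W_J+r_J-s).
\end{equation}
Let $z^*=F(b^*)$. For $j\notin J$, substitution gives $z^*_j=V_j+r_j-a_j'r_J$. Moreover, $M_2\|a_j\|_2^2\leq a_j'G_{J,J}a_j\leq G_{j,j}\leq M_1$ and $\|r_J\|_2\leq\delta\sqrt{|J|}$. Hence
\begin{equation}\label{eq:dual}
|z^*_j-V_j|\leq\varepsilon,\qquad j\notin J.
\end{equation}

(i) By \eqref{eq:witness}, (A2) and \eqref{eq:signal}, $\|b^*-\B\|_2<\min_{j\in J}|\B_j|$, so $\sign(b^*)=\sign(\B)$. By \eqref{eq:dual}, $|z^*_j|<1$ for $j\notin J$. Thus $z^*\in\partial\|b^*\|_1$, and
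\[
0\geq-\frac{1}{\mu}(b-b^*)'G(b-b^*)=(b-b^*)'(z-z^*)=\sum_j\big(|b_j|-b_jz^*_j\big)+\sum_j\big(|b^*_j|-b^*_jz_j\big).
\]
Every summand is nonnegative, so all of them vanish, and so does the quadratic form. For $j\notin J$, the relations $|b_j|=b_jz_j^*$ and $|z^*_j|<1$ force $b_j=0$. Then $b-b^*$ is supported on $J$, and (A2) gives $b=b^*$.

(ii) Here $b_{J^c}=0$ and $F(b)_J=z_J=s$, so $b=b^*$ and $z^*=z$. Now use \eqref{eq:dual} and $|z_j|\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:known}]
We have $\PE\|W_J\|_2^2\leq\tau^2M_1|J|$ and $\tau\to0$. If $\delta=O_P(1)$, the left side of \eqref{eq:signal} is therefore $O_P(\lambda\sqrt{|J|}/n)$, which is $o_P(q^{-c_2})$ by (A3) and (L). In view of (A4),
\begin{equation}\label{eq:signal_ok}
\text{\eqref{eq:signal} holds with probability tending to one whenever }\delta=O_P(1).
\end{equation}
The optimality condition of \eqref{eq:oracle} is \eqref{eq:kkt} with $\delta=0$. By Proposition~\ref{prop:witness}, the probability of sign recovery thus lies between $\PP(T<1)-o(1)$ and $\PP(T\leq1)$. Since $V_j\sim\mathcal{N}(h_j,\tau^2\sigma_j^2)$ with $|h_j|<1$, we have $\PP(|V_j|=1)=0$ and $\PP(|V_j|\geq1)\leq2Q(t_j)$. A union bound completes the proof.
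\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
As $\sigma_j^2\leq M_1$, every $t_j$ is at least $t=\eta\lambda/(2\sqrt{M_1n})$, and $t\to\infty$. Condition \eqref{eq:log} says that $t^2/2\geq\log(pq)$. Hence $U_n\leq pq\,e^{-t^2/2}/t\leq1/t$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
The gradient of the trace in \eqref{eq:plugin} is $-2X'(Y-XM)\widehat{\Sigma}^{-1}$. So $2X'(Y-X\widetilde{B})\widehat{\Sigma}^{-1}=\lambda S$ for a $p\times q$ matrix $S$ with $z=\vect(S)\in\partial\|\widetilde{\B}\|_1$, and right multiplication by $\widehat{\Sigma}\Sigma^{-1}/\lambda$ gives \eqref{eq:key}. Since
\[
\vect\big(X'(Y-X\widetilde{B})\Sigma^{-1}\big)=\X'(\Y-\X\widetilde{\B}),
\]
this is the equation in \eqref{eq:kkt} with $r=\vect\big(S(\Sigma-\widehat{\Sigma})\Sigma^{-1}\big)$. Each row of $S$ has Euclidean norm at most $\sqrt{q}$. The matrices $\Sigma-\widehat{\Sigma}$ and $\Sigma^{-1}$ being symmetric, each row of $S(\Sigma-\widehat{\Sigma})\Sigma^{-1}$ has Euclidean norm at most $\delta$. In particular, $\max_j|r_j|\leq\delta$.
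\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}: sign consistency under {\rm (U)}]
We apply Proposition~\ref{prop:witness} to $b=\widetilde{\B}$. By Proposition~\ref{prop:key}, (A7) and (A10), we may take $\delta=O_P(n^{-1/2})$. By (A3) and (L), $|J|=o(\sqrt{n})$. Hence $\varepsilon=o_P(n^{-1/4})$. Together with \eqref{eq:signal_ok}, this shows that the event
\[
D_n=\big\{\text{\eqref{eq:signal} holds and }\varepsilon\leq\eta n^{-1/4}\big\}
\]
has probability tending to one.

Put $\theta=1-n^{-1/4}$. If sign recovery fails on $D_n$, then $|V_j|\geq1-\varepsilon$ for some $j\notin J$, and (IC) gives $|V_j-h_j|\geq\theta(1-|h_j|)$. Thus
\[
\PP\big(\sign(\widetilde{\B})\neq\sign(\B)\big)\leq2\sum_{j\notin J}Q(\theta t_j)+o(1)\leq6U_n+2pq\,e^{-n^{1/4}/8}+o(1),
\]
by Lemma~\ref{lem:tail}. The right side tends to zero under (U), because $pq$ is bounded by a power of $n$.
\end{proof}

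Sign consistency is now established. The remaining arguments only serve to show that (U) cannot be weakened.

\begin{proof}[Proof of Theorem~\ref{th:main}: necessity of {\rm (U)}]
By (A5)--(A8), the eigenvalues of $G$ lie in $[M_5M_7,M_4M_6]$. Since $V_j-h_j$ is a linear form in $W$ in which $W_j$ has coefficient $1$, we get $\sigma_j^2\geq M_5M_7$. The covariance matrix of $(V_j/\tau)_{j\notin J}$ is $G_{J^c,J^c}-G_{J^c,J}G_{J,J}^{-1}G_{J,J^c}$, whose eigenvalues are at most $M_4M_6$. Let
\[
g_j=\pm\frac{V_j-h_j}{\tau\sigma_j},\qquad j\notin J,
\]
with the sign chosen so that $\pm h_j=|h_j|$. These variables are standard and jointly Gaussian, and the eigenvalues of their covariance matrix are at most $\kappa=M_4M_6/(M_5M_7)$.

Let $N$ be the number of indices $j\notin J$ with $g_j>t_j/\theta$, and let $m=\PE N=\sum_{j\notin J}Q(t_j/\theta)$. If sign recovery occurs on $D_n$, Proposition~\ref{prop:witness}(ii) and (IC) give
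\[
\tau\sigma_jg_j\leq1+\varepsilon-|h_j|\leq(1+n^{-1/4})(1-|h_j|)\leq(1-|h_j|)/\theta
\]
for all $j\notin J$, so that $N=0$. By Lemma~\ref{lem:var}, $\Var N\leq\kappa m$. The Cauchy--Schwarz inequality then yields $m^2\leq\PP(N>0)(m^2+\kappa m)$. Consequently,
\begin{equation}\label{eq:upper}
\PP\big(\sign(\widetilde{\B})=\sign(\B)\big)\leq\frac{\kappa}{\kappa+m}+o(1),\qquad\text{while}\qquad U_n\leq3m+o(1)
\end{equation}
by Lemma~\ref{lem:tail} with $x=t_j/\theta$. Sign consistency thus forces $m\to0$, and hence $U_n\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:AR}]
Here $G=\Sigma^{-1}$ is tridiagonal, with diagonal $(1,1+\phi^2,\dots,1+\phi^2,1)$ and adjacent entries $-\phi$. By Gershgorin's theorem, its eigenvalues lie in $[(1-|\phi|)^2,(1+|\phi|)^2]$. We have $J=\{1\}$, $h_2=-\phi$, and $a_j=h_j=0$ for $j\geq3$. All the assumptions follow, with $\eta=1-|\phi|$ and $c_1=c_2=1/8$.

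The terms $j=2$ and $j=n$ of $U_n$ tend to zero. For each of the other $n-3$ terms, $t_j^2=K\log n/(4(1+\phi^2))$. Since $Q(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ as $x\to\infty$, their sum has the exact order
\[
n^{1-K/(8(1+\phi^2))}\big/\sqrt{\log n}.
\]
So $U_n\to0$ if $K\geq8(1+\phi^2)$, and $U_n\to\infty$ otherwise. Apply Theorem~\ref{th:main} in the first case and \eqref{eq:upper} in the second.
\end{proof}

\section{Technical lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:tail}
Let $n\geq16$ and $\theta=1-n^{-1/4}$. For every $x\in[0,\infty]$,
\[
Q(\theta x)\leq3Q(x)+e^{-n^{1/4}/8}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Write $Q(\theta x)=\int_x^\infty\theta\varphi(\theta y)\,dy$, where $\varphi$ is the standard Gaussian density. For $0\leq y\leq n^{1/8}$, we have $\varphi(\theta y)/\varphi(y)\leq e^{(1-\theta)y^2}\leq3$, so these values of $y$ contribute at most $3Q(x)$. The others contribute at most $Q(\theta n^{1/8})\leq Q(n^{1/8}/2)\leq e^{-n^{1/4}/8}$.
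\end{proof}

The second lemma is used only for the necessity of (U). It is contained in Corollary~1 of \citet{GZ19}, whose approach by Hermite expansion we follow.

\begin{lemma}\label{lem:var}
Let $g\sim\mathcal{N}(0,R)$, where $R$ has unit diagonal, and let the functions $f_j$ be bounded and measurable. Then
\[
\Var\Big(\sum_jf_j(g_j)\Big)\leq\lambda_{\max}(R)\sum_j\Var\big(f_j(g_j)\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Expand $f_j=\sum_{k\geq0}\alpha_{k,j}H_k$ in the orthonormal Hermite basis, and let $\alpha_k=(\alpha_{k,j})_j$. Mehler's formula states that $\PE[H_k(g_i)H_\ell(g_j)]$ equals $R_{i,j}^k$ if $k=\ell$, and $0$ otherwise. With $\circ$ denoting the entrywise product, it follows that
\[
\Var\Big(\sum_jf_j(g_j)\Big)=\sum_{k\geq1}\alpha_k'R^{\circ k}\alpha_k,\qquad\sum_j\Var\big(f_j(g_j)\big)=\sum_{k\geq1}\|\alpha_k\|_2^2.
\]
By Schur's theorem, entrywise products of positive semidefinite matrices are positive semidefinite. This applies to
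$\lambda_{\max}(R)\Id-R^{\circ k}=(\lambda_{\max}(R)\Id-R)\circ R^{\circ(k-1)}$ for each $k\geq1$, and the inequality follows term by term.
\end{proof}

\end{document}
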